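# Learning All the Shortest Strings of a Language with Edit Distance Correction Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parent who hears a faulty sentence often replies with a correct one close to it. Edit distance correction queries model this feedback, and they were introduced in the hope of doing without equivalence queries. Their weakness is that the teacher may keep returning strings which the learner already knows. We show how to force new ones. If the shortest strings of an arbitrary language have length $n$ and there are $m$ of them, then $m\cdot\mathrm{poly}(n)$ queries reveal them all, however ties are broken. The same holds for the longest strings of a finite language, given a length bound. At the price of two logarithmic factors, the learner runs in randomized polynomial time. In particular, every language whose strings have equal length is efficiently learnable from corrections alone. The method also settles a problem of Mousawi, San Pietro and Zilles: shuffle ideals with generators of equal length are learnable from polynomially many membership queries. Finally, it learns pattern languages with logarithmically many repeated variables, which partly answers a question of Tîrnăucă.

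**Keywords:** query learning, correction query, edit distance, shuffle ideal, pattern language.

## 1 Introduction

A child is seldom told merely that a sentence is wrong. More often, an adult supplies a similar sentence that is right. Angluin's query model [1] has no place for such a reply: a *membership query* (MQ) yields one bit, while an *equivalence query* requires a teacher able to judge a whole grammar. *Correction queries* [2] were proposed to fill the gap. In an *edit distance correction query* (EDCQ), the teacher returns a member of the target language nearest to the submitted string [3].

How much of the work of an equivalence query can such corrections do? Tîrnăucă [5] proved that EDCQs and MQs learn the same classes when resources are ignored, and that EDCQs are stronger in polynomial time. The known efficient algorithms rely on the shape of the target, as for balls of strings [3], or on a teacher who never repeats a correction, as in Kinber's algorithm for pattern languages [4]. Tîrnăucă conjectured that this last assumption is indispensable. Repetition is indeed the main obstacle. A counterexample always brings news, whereas a correction need not. It is not clear how to find a missing string even in a finite list of strings of equal length.

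The same obstacle appears in two related problems.

- Prabhu and Woodruff [6] asked how to recover $m$ binary strings of length $n$ from nearest neighbours in the Hamming distance. The best bound we know in the literature is $(mn)^{O(\log n)}$, due to Black, Roy and Soriano [7]. Our queries use other lengths, so the two models differ.
- Mousawi, San Pietro and Zilles [8] studied *shuffle ideals*, which consist of the strings containing some generator as a subsequence. They showed that polynomially many MQs suffice for at most two generators of equal length, and fail for three generators of arbitrary lengths. They left open the case of any number of generators of equal length.

Earlier work reconstructs a single string from subsequence tests [9]. Equal sizes are also known to help in learning hidden hypergraphs [10], with a bound exponential in the edge size.

In this paper we prove that EDCQs reveal all the shortest strings of *any* language, with a number of queries linear in the number of these strings. The idea is to degrade an unknown string at random until it could also have come from a known one. We construct a deletion process and an insertion process in which the probability of an outcome does not depend on which of its possible sources was used. The learner can therefore reach the same outcome from the known string, and then undo the last step.

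Section 2 fixes the notation. In Section 3 we count queries and ignore time. The learners there are deterministic, and Theorem 1 includes the answer to the problem of [8]. In Section 4 we give randomized polynomial time algorithms, apply them to pattern languages, and state what remains open.

## 2 Preliminaries

Let $\Sigma=\{0,1,\dots,\sigma-1\}$ with $\sigma\ge2$, and let $\lambda$ be the empty string. We write $u\sqsubseteq v$ if $u$ is a subsequence of $v$, not necessarily contiguous. A *run* of a string $q$ is a maximal block of equal letters, and $r(q)$ is the number of runs, with $r(\lambda)=0$. We put $\eta_j=1+\frac12+\dots+\frac1j$.

The *edit distance* $d(u,v)$ is the least number of insertions, deletions and substitutions turning $u$ into $v$. Only insertions increase the length, so

$$d(u,v)\ge |v|-|u|,\quad\text{with equality if and only if } u\sqsubseteq v. \tag{1}$$

The shuffle ideal generated by $H\subseteq\Sigma^*$ is $SI(H)=\{q\mid x\sqsubseteq q\text{ for some }x\in H\}$.

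For $F\subseteq\{1,\dots,n\}$, let $X_{n,F}$ be the set of *partial strings* of length $n$ having a *hole* $\diamond$ at each position of $F$ and letters elsewhere. Thus $X_{n,\emptyset}=\Sigma^n$. Position $i$ of $x$ *admits* the letter $a$ if $x_i\in\{a,\diamond\}$. A *completion* of $x$ fills the holes with letters, and $q\sqsubseteq x$ means that $q$ is a subsequence of some completion. Holes are needed only for pattern languages. We assume $n\ge1$, the case $n=0$ being trivial.

### 2.1 Learning Models

**Query Learning.** The learner receives information about a non-empty target $L\subseteq\Sigma^*$ through one of the following kinds of queries.

- **Membership queries.** On input $q$, the teacher says whether $q\in L$.
- **Edit distance correction queries.** On input $q$, the teacher returns some $y\in L$ minimizing $d(q,y)$. The answer Yes of [3,5] corresponds to $y=q$.

Unless stated otherwise, ties are broken by an adversary who sees the whole past interaction. Corrections may be repeated. The learner is told neither the number nor the length of the strings it must find.

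**Randomized Learning.** A randomized learner receives $\delta\in(0,1/2]$ and may draw uniform integers from any finite range. It must halt, and its output must be exactly correct with probability at least $1-\delta$.

## 3 Learning with Few Correction Queries

### 3.1 Learning with Probes

Let $X$ be a finite set, with a set $R(x)\subseteq\Sigma^*$ attached to each $x\in X$. For $K\subseteq X$ put $R(K)=\bigcup_{y\in K}R(y)$. A *witness oracle* for a hidden set $H\subseteq X$ answers a string $q$ with some $x\in H$ such that $q\in R(x)$, or with "none" if $q\notin R(H)$.

If the learner knows $K\subseteq H$ but not $x\in H$, any query in $R(x)\setminus R(K)$ forces a new answer. We call a family $(\mu_y)_{y\in X}$ of finitely supported probability distributions on $\Sigma^*$ a *$B$-probe family* if

$$\sum_{y\in K}\mu_y\bigl(R(x)\setminus R(K)\bigr)\ge\frac1B\qquad\text{for all }\emptyset\ne K\subseteq X\text{ and }x\in X\setminus K. \tag{2}$$

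The usual greedy covering argument [11] turns such a family into a learner.

**Lemma 1.** *Suppose there is a $B$-probe family. Given one element of $H$, a deterministic learner finds $H$ with at most $m(1+B\ln|X|)$ witness queries, where $m=|H|$.*

*Proof.* The learner keeps the set $K$ of elements found and a set $Y$ of candidates, initially $X\setminus K$. Suppose $Y\neq\emptyset$. Summing (2) over $x\in Y$ and averaging, we obtain a string $q\notin R(K)$ that lies in $R(x)$ for at least $|Y|/(|K|B)\ge|Y|/(mB)$ candidates $x$. The learner finds such a $q$ by exhaustive search and submits it.

If an element is returned, it is new, and it is moved from $Y$ to $K$. Otherwise all $x$ with $q\in R(x)$ are removed from $Y$. We always have $K\subseteq H\subseteq K\cup Y$, so $K=H$ once $Y$ is empty.

There are $m-1$ positive answers. After $N$ negative ones, $|Y|\le|X|e^{-N/(mB)}$. Hence there are at most $1+mB\ln|X|$ negative answers. □

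The next lemma is our source of probe families.

**Lemma 2.** *Suppose that for each $x\in X$ there is a random sequence $Q^x_0,\dots,Q^x_T$ of strings in $R(x)$, taking finitely many values. Suppose also that there are functions $w_1,\dots,w_T$ and a random operation $U$ on strings with finitely many outcomes, none of them depending on $x$, such that:*

- *(a) $\Pr[Q_t^x=q]=w_t(q)$ for all $q\in R(x)$ and $1\le t\le T$;*
- *(b) for every $y\ne x$, we always have $Q_0^x\notin R(y)$, while $\Pr[Q_T^x\in R(y)]\ge\gamma$;*
- *(c) if $(q',q)$ is a possible value of $(Q^x_{t-1},Q^x_t)$, then $\Pr[U(q)=q']\ge1/D$.*

*Let $\mu_y$ be the distribution of $U(Q_t^y)$, with $t$ uniform in $\{1,\dots,T\}$. Then $(\mu_y)$ is a $(TD/\gamma)$-probe family.*

*Proof.* Fix $K$ and $x$ as in (2), and let $A=R(x)\setminus R(K)$. Let $E$ be the set of strings $q\in R(x)\cap R(K)$ with $\Pr[U(q)\in A]\ge1/D$.

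By (b), the sequence $Q^x$ starts in $A$ and enters $R(K)$ with probability at least $\gamma$. By (c), its first term in $R(K)$ belongs to $E$. Therefore (a) gives

$$\sum_{t=1}^T\sum_{q\in E}w_t(q)\ge\gamma .$$

Each $q\in E$ lies in $R(y)$ for some $y\in K$. Applying (a) to this $y$ shows that $\sum_{y\in K}\Pr[Q_t^y=q]\ge w_t(q)$. Consequently,

$$\sum_{y\in K}\mu_y(A)\ \ge\ \frac1T\sum_{t=1}^T\sum_{q\in E}\frac{w_t(q)}{D}\ \ge\ \frac{\gamma}{TD}.\qquad\square$$

Both constructions below use a discrete form of Efron's monotonicity theorem [12]. We include the proof.

**Lemma 3.** *Let $\alpha_0,\dots,\alpha_I$ and $\beta_0,\dots,\beta_{I'}$ be positive sequences whose ratios $\alpha_{h+1}/\alpha_h$ and $\beta_{j+1}/\beta_j$ are non-increasing. Extend both by zeros. There are random integers $h_0,\dots,h_{I+I'}$ such that $h_{s+1}-h_s\in\{0,1\}$ and, for each $s$, $\Pr[h_s=h]$ is proportional to $\alpha_h\beta_{s-h}$.*

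*Proof.* Let $p_s$ be the required distribution of $h_s$. The ratio $p_{s+1}(h)/p_s(h)$ is proportional to $\beta_{s+1-h}/\beta_{s-h}$, so it is non-decreasing in $h$. The ratio $p_{s+1}(h)/p_s(h-1)$ is proportional to $\alpha_h/\alpha_{h-1}$, so it is non-increasing. Each ratio is taken on the union of the two supports, with the values $0$ and $\infty$ allowed.

It follows that $p_{s+1}$ stochastically dominates $p_s$ and is dominated by $p_s$ shifted by one. Draw one uniform number in $(0,1)$ and let $h_s$ be the corresponding quantile of $p_s$, for every $s$. □

### 3.2 Learning with Short Queries

Deleting letters independently does not satisfy condition (a), because the probability of $q$ then depends on its number of embeddings in $x$. We delete them in a different way.

An *$s$-marking* of $x\in X_{n,F}$ is a set of $s$ positions, each labelled by a letter that it admits. Its *output* is produced by scanning $x$ from left to right. The *current letter* is the label of the last mark at or before the scanned position. It is written whenever that position admits it. Nothing is written before the first mark. For example, marking positions 1 and 3 of $01101$ outputs $011$. The output is always a subsequence of $x$.

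**Lemma 4.** *If $q\sqsubseteq x$, the number of $s$-markings of $x$ with output $q$ is*
$$\binom{|q|-r(q)}{s-r(q)}.$$

*Proof.* Suppose a marking writes $q=q_1\cdots q_\ell$ at positions $i_1<\dots<i_\ell$, and put $i_{\ell+1}=n+1$. A letter is written at every marked position. Hence, strictly between $i_j$ and $i_{j+1}$, there is no mark, the current letter is $q_j$, and no position admits $q_j$. In other words,

$$i_j\text{ is the last position before }i_{j+1}\text{ that admits }q_j. \tag{3}$$

Thus $q$ and $x$ determine $i_\ell,\dots,i_1$. All marks lie among these positions, a mark at $i_j$ has label $q_j$, and $i_j$ must be marked if $q_j$ begins a run of $q$.

Conversely, if $q\sqsubseteq x$, rule (3) defines the standard rightmost embedding of $q$ (see [13]). Mark the $r(q)$ positions of this embedding where runs begin, together with any $s-r(q)$ of its other positions, using the letters of $q$ as labels. The current letter is then $q_j$ from $i_j$ to $i_{j+1}-1$, and by (3) the output is $q$. □

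**Proposition 1.** *Let $X=X_{n,F}$ and $R(x)=\{q\mid q\sqsubseteq x\}$. There is a $3\sigma n^4$-probe family that can be sampled in polynomial time. Its strings have length at most $2n$.*

*Proof.* Put $\alpha_h=\binom{|F|}{h}\sigma^h$ and $\beta_j=\binom{n-|F|}{j}$. There are $\alpha_h\beta_{s-h}$ markings of size $s$ with $h$ marked holes. Hence the number $M_s$ of all $s$-markings does not depend on $x$.

Take $h_0,\dots,h_n$ from Lemma 3. Independently, order the holes uniformly at random, do the same for the other positions, and give each hole a uniform label. Let $C_s$ mark the first $h_s$ holes and the first $s-h_s$ other positions. Then $C_s$ is a uniform $s$-marking, and $C_{s+1}$ adds one mark to it. Let $T=n$, and let $Q^x_t$ be the output of $C_{n-t}$.

By Lemma 4, condition (a) holds with

$$w_t(q)=\binom{|q|-r(q)}{n-t-r(q)}\Big/M_{n-t}.$$

The string $Q_0^x$ is a completion of $x$, so it is not a subsequence of any other element of $X_{n,F}$. Also $Q_n^x=\lambda$. This gives (b) with $\gamma=1$.

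Adding a mark with label $a$ affects the scan only until the next mark, or until the end if there is none. It therefore replaces a possibly empty factor of the output by $a^j$, where $1\le j\le n$. Let $U(q)$ choose uniformly a factorization $q=uu'u''$, a letter $a$ and a number $j\in\{1,\dots,n\}$, and return $ua^ju''$. There are at most $\sigma n(n+1)(n+2)/2\le3\sigma n^3$ choices. So (c) holds with $D=3\sigma n^3$, and Lemma 2 applies.

Sampling $\mu_y$ requires only one uniform marking of a given size and one application of $U$. □

### 3.3 Learning with Long Queries

For insertions we start from a classical fact: the number of supersequences of $x$ of a given length depends only on $|x|$ and $\sigma$ (see [14]). We need to pass from one length to the next by single insertions while preserving uniformity.

**Proposition 2.** *Let $X=\Sigma^n$ and $R(x)=\{q\mid x\sqsubseteq q\}$. There is an $18\sigma^2n^2$-probe family that can be sampled in polynomial time. Its strings have length less than $3\sigma n$.*

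*Proof.* Every $q\in R(x)$ has a unique factorization

$$q=g_1x_1g_2x_2\cdots g_nx_nz$$

in which $g_i$ avoids the letter $x_i$. The number of such strings with $\sum_i|g_i|=h$ and $|z|=j$ is $\alpha_h\beta_j$, where

$$\alpha_h=\binom{n-1+h}{h}(\sigma-1)^h,\qquad\beta_j=\sigma^j.$$

Put $T=3\sigma n-n$, and take $h_0,\dots,h_T$ from Lemma 3 with $I=I'=T$. Start from $Q_0^x=x$. At step $t$, proceed as follows.

- If $h_t=h_{t-1}$, append a uniform letter to $z$.
- Otherwise choose $i$ with probability $(|g_i|+1)/(n+h_{t-1})$, and append to $g_i$ a uniform letter other than $x_i$.

Condition on the sequence $(h_t)$. The vector $(|g_1|,\dots,|g_n|)$ stays uniform among the non-negative integer vectors with its sum. Indeed, the transition probabilities into a vector $(\ell_1,\dots,\ell_n)$ of sum $h+1$ add up to $\sum_i\ell_i/(n+h)$, which is the same for all such vectors. Given the lengths, the letters are independent and uniform among those allowed. By the distribution of $h_t$, the string $Q^x_t$ is thus uniform on $R(x)\cap\Sigma^{n+t}$. The size of this set is independent of $x$, which proves (a).

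For $y\neq x$ we have $x\notin R(y)$. In a stream of uniform letters, the expected time until a fixed string of length $n$ appears as a subsequence is $\sigma n$. By Markov's inequality, each of $R(x)$ and $R(y)$ misses at most one third of $\Sigma^{3\sigma n}$. Hence $\Pr[Q^x_T\notin R(y)]\le\frac{1/3}{2/3}$, and (b) holds with $\gamma=1/2$.

Let $U$ delete a uniformly chosen position. Then (c) holds with $D=3\sigma n$, and Lemma 2 applies. To sample $Q^y_t$, first draw $h_t$ with weights $\alpha_h\beta_{t-h}$ and then perform the insertions. □

### 3.4 The Global Picture

It remains to simulate the witness oracles.

**Theorem 1.** *There are deterministic learners, given neither $m$ nor $n$, with the following properties.*

1. *If the shortest strings of a language have length $n$ and there are $m$ of them, they are all found with $O(m\,n^5\sigma\log\sigma)$ EDCQs.*
2. *If the longest strings of a finite language have length $n$ and there are $m$ of them, they are all found with $O(m\,n^3\sigma^2\log\sigma)$ EDCQs, given any bound $N\ge n$.*
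3. *Every shuffle ideal with $m$ generators, all of length $n$, is identified with $O(m\,n^3\sigma^2\log\sigma)$ MQs.*

*Proof.* (1) The query $\lambda$ yields one shortest string, and hence $n$. Suppose that $q$ is a subsequence of some shortest string. Then the correction $y$ of $q$ satisfies

$$n-|q|\ \ge\ d(q,y)\ \ge\ |y|-|q|\ \ge\ n-|q|.$$

By (1), $|y|=n$ and $q\sqsubseteq y$. We thus obtain a witness oracle for the shortest strings by returning $y$ when it has these two properties, and "none" otherwise. Apply Proposition 1 with $F=\emptyset$, and Lemma 1.

(2) Let $e$ be the string listing each letter once. Every member of the language is a subsequence of $e^N$, so by (1) the correction of $e^N$ is a longest string. If $q$ contains some longest string, its correction $y$ satisfies $|q|-n\ge d(q,y)\ge|q|-|y|\ge|q|-n$. Hence $|y|=n$ and $y\sqsubseteq q$. Apply Proposition 2 and Lemma 1.

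(3) Let the target be $SI(H)$ with $H\subseteq\Sigma^n$. A negative MQ is the answer "none" in the setting of Proposition 2. After a positive MQ on $q$, visit the letters of $q$ once, deleting each one whose removal preserves membership. Since $SI(H)$ is closed under insertions, a letter that cannot be removed when visited cannot be removed later. The result is therefore a generator contained in $q$.

A first generator is obtained in this way from the first positive string among $e,e^2,\dots,e^n$. Now apply Proposition 2 and Lemma 1. Each of the $m-1$ further positive answers costs at most $3\sigma n$ extra MQs. □

Either of the first two parts identifies every language contained in some $\Sigma^n$, since $\lambda$ reveals $n$. The dependence on $m$ is optimal. If $m\geq2$ and some string is never returned, the language without that string is consistent with all the answers.

Part 3 settles the problem of [8]. It also answers the associated question on "universal sets" for forbidden strings of equal length. Given $\emptyset\ne W\subseteq\Sigma^n$, run the procedure of Lemma 1 with $K=H=W$. Its $O(|W|\,n^3\sigma^2\log\sigma)$ queries have length less than $3\sigma n$, and their subsequences of length $n$ are exactly the strings of $\Sigma^n\setminus W$.

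## 4 Polynomial Time Learning with Edit Distance Corrections

The learner of Lemma 1 handles exponentially many candidates. We now replace its search by sampling, keeping the number of queries almost linear in $m$.

### 4.1 Polynomial Time Learning of Shortest and Longest Strings

Probing from a uniformly chosen known element succeeds with probability at least $1/(mB)$, which gives a quadratic bound. Algorithm 1 does better by favouring recent discoveries. We write $K_j=\{y_1,\dots,y_j\}$.

**Algorithm 1.** Finding $H$ with a $B$-probe family and a witness oracle

```
1: input: y_1 in H, δ
2: j := 1
3: repeat ⌈B·j·η_j·ln(2j²/δ)⌉ times
4:    choose i in {1,...,j} with probability 1/((j−i+1)·η_j)
5:    draw q from μ_{y_i}
6:    if q is not in R(K_j) then
7:       submit q to the oracle
8:       if some x is returned then
9:          y_{j+1} := x;  j := j+1;  restart at line 3
10: output K_j and halt
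```

We call one execution of lines 4–9 a *trial*, and the trials with a given value of $j$ *stage $j$*.

**Lemma 5.** *Algorithm 1 outputs $H$ with probability at least $1-\delta$. With $m=|H|$, its expected number of trials is $O(Bm\log(2m)\log(2m/\delta))$.*

*Proof.* However ties are broken, a trial in stage $j$ succeeds with probability

$$s_j=\frac1{\eta_j}\sum_{i\le j}\frac{\mu_{y_i}\bigl(R(H)\setminus R(K_j)\bigr)}{j-i+1}.$$

For $j<m$, inequality (2) gives $s_j\ge1/(Bj\eta_j)$. So stage $j$ halts prematurely with probability at most $\delta/(2j^2)$. These probabilities add up to less than $\delta$.

To bound the number of trials, remove the limit in line 3 for the stages $j<m$. This can only prolong the run. Given the history at its start, stage $j$ then has expected length $1/s_j$. The length of stage $m$ is within the claimed bound. It is therefore enough to prove that, for *every* ordering $y_1,\dots,y_m$ of $H$,

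$$\sum_{j<m}\frac1{s_j}\le4Bm\eta_m^2. \tag{4}$$

For $1\le i\le l<m$ put

$$b_{i,l}=B\,\mu_{y_i}\bigl(R(y_{l+1})\setminus R(K_l)\bigr).$$

By (2), $\sum_{i\le l}b_{i,l}\ge1$ for each $l$. The sets $R(y_{l+1})\setminus R(K_l)$ with $j\le l<m$ partition $R(H)\setminus R(K_j)$. Hence $B\eta_ms_j\ge S_j$, where

$$S_j=\sum_{(i,l):\ i\le j\le l}\frac{b_{i,l}}{l-i+1}.$$

We bound the small values of $S_j$ by the covering argument of Riesz's rising sun lemma. Let $J\subseteq\{1,\dots,m-1\}$ have $\rho\ge1$ elements. Call an integer interval $[i,l]\subseteq[1,m-1]$ *sparse* if the fraction of its points lying in $J$ is less than $\rho/(2m)$. Call $l\in J$ *bad* if some sparse interval ends at $l$.

Choose a sparse interval ending at the largest bad point, and repeat with the bad points to the left of that interval. This covers all bad points by disjoint sparse intervals, so there are at most $\rho/2$ of them. Keeping only the terms for which $l\in J$ is not bad, we obtain

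$$\sum_{j\in J}S_j=\sum_{i\le l}b_{i,l}\,\frac{|J\cap[i,l]|}{l-i+1}\ \ge\ \frac\rho2\cdot\frac\rho{2m}.$$

Apply this to the indices of the $\rho$ smallest values $S_j$. It shows that the $\rho$-th smallest value is at least $\rho/(4m)$. Thus $\sum_{j<m}1/S_j\le4m\eta_m$, and (4) follows. □

**Theorem 2.** *Each task of Theorem 1 can be performed by a randomized learner in time polynomial in $m$, $n$, $\sigma$ and $\log(1/\delta)$, and also $N$ in part 2. The expected number of queries is*
$$O\bigl(B\,m\log(2m)\log(2m/\delta)\bigr),$$
*where $B=3\sigma n^4$ in part 1, and $B=18\sigma^2n^2$ in parts 2 and 3.*

*Proof.* Use Lemma 5 instead of Lemma 1 in the proof of Theorem 1. There are at most $m$ stages, each with polynomially many trials. A trial takes polynomial time, since the probes can be sampled efficiently and line 6 consists of $j$ subsequence tests. □

The learner can also move a bounded distance away from the shortest length.

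**Corollary 1.** *Fix $\Delta\ge0$, and let $n$ be the length of the shortest strings of $L$. The strings of $L$ of length at most $n+\Delta$ can be listed with EDCQs in randomized time polynomial in their number $m$ and in $n$, $\sigma$ and $\log(1/\delta)$. In particular, finite languages whose lengths differ by at most $\Delta$ are learnable in randomized polynomial time.*

*Proof.* Find the shortest strings, and then treat $\ell=n+1,\dots,n+\Delta$ in order. Let $G$ be the set of strings of length $\ell$ that contain a shorter member of $L$ as a subsequence. This set is known and non-empty, and $|G|\le m(\sigma\ell)^\Delta$. We simulate a witness oracle for $H=G\cup(L\cap\Sigma^\ell)$ in the setting of Proposition 1.

If $q$ is a subsequence of a member of $G$, return that member. Otherwise obtain the correction $y$ of $q$. Return $y$ if $|y|=\ell$ and $q\sqsubseteq y$, and return "none" if not.

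To justify the second case, suppose that $q$ is a subsequence of a member of $L\cap\Sigma^\ell$. Then $d(q,y)\le\ell-|q|$. An optimal alignment yields a common supersequence of $q$ and $y$ of length at most $|q|+d(q,y)$, which can be padded to length $\ell$. If $|y|<\ell$, this string belongs to $G$, a contradiction. So $|y|\ge\ell$, and (1) gives $|y|=\ell$ and $q\sqsubseteq y$.

Lemma 5 now finds $H$, and one query per member separates out $L\cap\Sigma^\ell$. Allow error probability $\delta/(\Delta+1)$ at each length. □

### 4.2 Polynomial Time Learning of Pattern Languages

A *pattern* $\pi$ is a non-empty string of letters and variables. Its language $L(\pi)$ is obtained by substituting non-empty strings for the variables, with the same string at all occurrences of a variable. A variable is *repeated* if it occurs more than once.

The shortest strings of $L(\pi)$ have length $n=|\pi|$ and come from substituting single letters. They determine $\pi$ up to renaming, a fact used by Lange and Wiehagen [15]. Patterns are efficiently learnable with prefix corrections [16], and from one example and MQs when each variable has boundedly many occurrences [17].

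Kinber's teacher [4], as described in [5], avoids previous corrections and also breaks ties between strings of equal length lexicographically. A direct argument shows that the second convention makes the first unnecessary.

**Proposition 3.** *Suppose ties between nearest strings of equal length are broken in favour of the lexicographically least one. Then every pattern with $v$ variables is identified with $v+2$ EDCQs in deterministic polynomial time, even if corrections may be repeated.*

*Proof.* Order the variables by first occurrence. The lexicographic order on the shortest strings is then the lexicographic order on the $v$-tuples of substituted letters. The query $\lambda$ returns the string $u_0$ in which all variables are replaced by $0$.

Suppose the positions of the last $j\ge0$ variables are known. Let $c$ be the number of these positions plus the number of ones in $u_0$, and submit $1^{c+1}$. A shortest string whose first $v-j$ variables are $0$ has at most $c$ ones. If $j=v$, the answer therefore cannot be a string of length $n$ with more than $c$ ones. The learner sees this and halts.

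If $j<v$, setting the last $j+1$ variables to $1$ and the others to $0$ gives more than $c$ ones. By (1), the answer is the least shortest string with more than $c$ ones. Its tuple must begin with $v-j-1$ zeros followed by a one. Among the positions not yet assigned, it differs from $u_0$ exactly at the occurrences of variable number $v-j$. □

An adversarial teacher defeats this algorithm by setting all variables to $1$. In that case we use Proposition 1, with holes representing the variables that occur once.

**Theorem 3.** *Under arbitrary tie-breaking, a pattern of length $n$ with $k$ repeated variables and any number of other variables can be identified with $\sigma^k\cdot\mathrm{poly}(n,\sigma)$ EDCQs by a deterministic learner. A randomized learner identifies it in time polynomial in $n$, $\sigma$, $\sigma^k$ and $\log(1/\delta)$. Neither learner is given $n$ or $k$.*

*Proof.* Obtain $n$ from the query $\lambda$. Submit $0^n,0^{n-1},\dots$ until the answer has length $n$ and contains the query as a subsequence. As in Theorem 1, this answer is the shortest string with the most zeros, namely the string $u_0$ obtained by setting all variables to $0$.

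A position holds a variable occurring only once if and only if $u_0$ has a $0$ there and changing it to $1$ preserves membership. At most $n$ further queries thus reveal the set $F$ of these positions.

Let $H\subseteq X_{n,F}$ consist of the $\sigma^k$ partial strings obtained from $\pi$ by putting holes at $F$ and substituting letters for the repeated variables. Their completions are exactly the shortest strings of $L(\pi)$. Consequently, the witness oracle from part 1 of Theorem 1 becomes a witness oracle for $H$ when we replace the positions of $F$ in its answers by holes. The string $u_0$ supplies a first element. Proposition 1, with Lemma 1 or Lemma 5, now finds $H$.

A position outside $F$ holds a constant exactly when all members of $H$ agree there. Two of the remaining positions hold the same variable exactly when they carry equal letters in every member of $H$. This determines $\pi$. □

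### 4.3 The Global Picture

The table collects the results for a fixed alphabet, a fixed $\delta$, $m\ge2$ and arbitrary tie-breaking.

| What is found | Queries | Deterministic, time ignored | Randomized polynomial time (expected queries) |
|---|---|---|---|
| The $m$ shortest strings of any language | EDCQ | $O(n^5m)$ | $O(n^4m\log^2m)$ |
| The $m$ longest strings, given a length bound | EDCQ | $O(n^3m)$ | $O(n^2m\log^2m)$ |
| A language of $m$ strings of equal length | EDCQ | $O(n^3m)$ | $O(n^2m\log^2m)$ |
| A shuffle ideal with $m$ generators of equal length | MQ | $O(n^3m)$ | $O(n^2m\log^2m)$ |
| A pattern with $O(\log n)$ repeated variables | EDCQ | $n^{O(1)}$ | $n^{O(1)}$ |

Each EDCQ row includes the singleton languages, which require exponentially many MQs [5]. In the MQ row, the hypothesis of equal length cannot simply be dropped [8, Theorem 5].

Two questions remain. First, our general learners are either deterministic or efficient, and we have not shown that they can be both. Second, the problem on patterns raised in [5] is settled here only in part. Fresh corrections are unnecessary under lexicographic tie-breaking, and they are unnecessary for a randomized learner under arbitrary tie-breaking when $O(\log n)$ variables are repeated. We do not know whether all patterns can be learned with polynomially many EDCQs from a teacher who breaks ties adversarially.

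## References

1. Angluin, D.: Learning regular sets from queries and counterexamples. Information and Computation 75(2), 87–106 (1987)
2. Becerra-Bonache, L., Dediu, A.H., Tîrnăucă, C.: Learning DFA from correction and equivalence queries. In: ICGI 2006. LNCS (LNAI), vol. 4201, pp. 281–292. Springer (2006)
3. Becerra-Bonache, L., de la Higuera, C., Janodet, J.C., Tantini, F.: Learning balls of strings from edit corrections. Journal of Machine Learning Research 9, 1841–1870 (2008)
4. Kinber, E.: On learning regular expressions and patterns via membership and correction queries. In: ICGI 2008. LNCS (LNAI), vol. 5278. Springer (2008)
5. Tîrnăucă, C.: A note on the relationship between different types of correction queries. In: ICGI 2008. LNCS (LNAI), vol. 5278. Springer (2008)
6. Prabhu, M., Woodruff, D.: Learning multiple secrets in Mastermind. In: ICML 2024. arXiv:2409.06453
7. Black, H., Roy, S., Soriano, D.: Quasipolynomial set reconstruction from nearest-neighbor queries. arXiv:2612.13902 (2026)
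8. Mousawi, S.M., San Pietro, P., Zilles, S.: Learning shuffle ideals with membership queries and contrastive examples. arXiv:2609.32820 (2026)
9. Afshar, R., Amir, A., Goodrich, M.T., Matias, P.: Adaptive exact learning in a mixed-up world: dealing with periodicity, errors and jumbled-index queries in string reconstruction. arXiv:2007.08787 (2020)
10. Angluin, D., Chen, J.: Learning a hidden hypergraph. Journal of Machine Learning Research 7, 2215–2236 (2006)
11. Lovász, L.: On the ratio of optimal integral and fractional covers. Discrete Mathematics 13, 383–390 (1975)
12. Efron, B.: Increasing properties of Pólya frequency functions. Annals of Mathematical Statistics 36, 272–279 (1965)
13. Björner, A.: The Möbius function of subword order. In: Invariant Theory and Tableaux, pp. 118–124. Springer (1990)
14. Chvátal, V., Sankoff, D.: Longest common subsequences of two random sequences. Journal of Applied Probability 12, 306–315 (1975)
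15. Lange, S., Wiehagen, R.: Polynomial-time inference of arbitrary pattern languages. New Generation Computing 8, 361–370 (1991)
16. Tîrnăucă, C., Knuutila, T.: Polynomial time algorithms for learning k-reversible languages and pattern languages with correction queries. In: ALT 2007. LNCS (LNAI), vol. 4754, pp. 272–284. Springer (2007)
17. Matsumoto, S., Shinohara, A.: Learning pattern languages using queries. In: EuroCOLT 1997. LNCS (LNAI), vol. 1208. Springer (1997)
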